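\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Ed{\mathcal E}
\def\Tmin{T_{\min}}
\def\Fin{F_{\mathrm{in}}}
\def\Fout{F_{\mathrm{out}}}
\def\KL{\mathrm{KL}}

\title{Non-Acyclic Generative Flow Networks Converge without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual GFlowNet losses are unstable on graphs with cycles: a circulation can lower them. This suggests that training inflates the flow without bound. We prove that tabular flow-matching training does not. On every finite graph and from every positive initialization, stochastic gradient descent on log-edgeflows converges to a finite flow that samples the reward exactly. No policy is frozen and states may be visited in any order. For the clipped log-squared loss, the learning rate $2/5$ always works. Instability does have a cost, a sampling time exponential in the distance from the initialization to a solution, and our bound on it is sharp up to a factor $2e^2$. For positive rewards, a vanishing regularization removes this cost: the sampling time of the iterates tends to the least possible value. We also prove convergence for an unstable divergence on measurable spaces, and show that no stable loss has trajectory balance as its zero set.
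\end{abstract}

\section{Introduction}

GFlowNets \cite{bengio21,bengio23} sample the states of a directed graph proportionally to a reward by following a trained flow. Brunswic, Li, Xu, Jui and Ma \cite{source} removed the acyclicity assumption from the theory. They showed that a flow still samples correctly, in an expected time bounded by its normalized total mass. With cycles this mass can be arbitrarily large, so one needs to know what training does to it.

Their answer rests on \emph{stability}, the property that adding a circulation never lowers the loss. Their central results are that the usual losses are unstable and that a family of difference-based losses is stable \cite[Theorems 3 and 4]{source}. They also show that regularized minimizers of a stable loss, if they converge to a flow, have an acyclic limit \cite[Theorem 1]{source}. These theorems concern the loss function, and none of them controls the iterates of training. Later convergence theorems either freeze the backward policy \cite{brunswic26}, which leaves a single solution, or work on acyclic graphs and assume that the iterates remain well conditioned \cite{hu26}.

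The aim of this paper is to replace the stable/unstable dichotomy by theorems on the iterates, with all edgeflows free. The solutions then form an unbounded set, and the loss can tend to zero at infinity. The inequality responsible for instability turns out to keep training bounded.

\subsubsection*{Main Contributions \& Outline of the Paper}
1) Section \ref{sec:coherence} introduces \emph{coherent} losses. They include the smooth unimodal flow-matching losses shown to be unstable in \cite{source}. Our main result, Theorem \ref{theo:main}, proves global convergence for all of them, with an a priori bound on the sampling time. Theorem \ref{theo:meas} gives a counterpart on measurable spaces.
2) Section \ref{sec:time} shows that the bound is sharp and that ratio and difference losses are exponentially far apart (Theorem \ref{theo:cost}).
3) Theorem \ref{theo:reg} shows that regularized training with an unstable loss reaches the optimal sampling time.
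4) Section \ref{sec:counter} shows that the stable loss recommended in \cite{source} can learn a wrong sampler, and answers negatively the question, left open there, of a stable trajectory balance loss.
Appendix A collects auxiliary results and Appendix B contains the remaining proofs.

\section{Background: Generative Flows on Graphs}

Consider a finite directed graph, loops allowed, with states $S^*\cup\{s_0,s_f\}$, source $s_0$ and sink $s_f$. There is no edge $s_0\to s_f$, and every state lies on a path from $s_0$ to $s_f$. The reward $R:S^*\to\RR_+$ is positive exactly on the parents of $s_f$, and $Z=\sum_sR(s)$. Let $\Ed$ be the set of edges not ending at $s_f$, $m=\#\Ed$ and $n=\#S^*$.

Terminal edges carry the reward, so an \emph{edgeflow} is a vector $F\in\RR_+^{\Ed}$. Its ingoing and outgoing flows at $s\in S^*$, its mass and its defect are
\[
x_s=\sum_{u}F(u\to s),\quad y_s=R(s)+\sum_{u\in S^*}F(s\to u),\quad |F|=\sum_{e\in\Ed}F_e,\quad \Delta(F)=\sum_s|x_s-y_s|.
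\]
It is an \emph{$R$-flow} if $\Delta(F)=0$. A \emph{$0$-flow}, or circulation, is a flow for the null reward. Positive $R$-flows exist: choose a source-to-sink path through each edge, and share $R(s)$ among the chosen paths that stop at $s$.

The sampler of $F$ starts at $s_0$ and picks outgoing edges proportionally to their flow. Let $s_\tau$ be its last state before $s_f$, let $\Pi(F)$ be the law of $s_\tau$, and let $T(F)=\EE(\tau)$. A positive $R$-flow has $\Pi(F)=R/Z$ and $T(F)=|F|/Z$ \cite{source,morozov25}. If $d(s)$ is the distance from $s_0$ to $s$, any sampler of $R/Z$ moving along edges needs an expected time of at least
\[
\Tmin=\frac1Z\sum_sR(s)\,d(s).
\]

A \emph{local loss} is a function $\ell:(0,\infty)^2\to\RR_+$ with locally Lipschitz gradient, such that $\ell$ and $\nabla\ell$ both vanish exactly on the diagonal. It is \emph{non-degenerate} if on each compact set $|\nabla\ell(x,y)|\ge c|x-y|$ for some $c>0$. As in \cite{bengio21}, the model outputs log-edgeflows. We take it tabular, $F_k=\exp\theta_k$, and train it by
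\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta\sum_{s\in S^*}w_k(s)\,\nabla_\theta\big[\ell(x_s,y_s)\big](\theta_k),\qquad w_k\ge0,\quad\sum_sw_k(s)\le1 .
\end{equation}
The weights $w_k$ describe the batch. Writing $\mathcal G_k$ for the history before step $k$, we call them
\begin{itemize}
\item \emph{exhaustive} if $\sum_kw_k(s)=\infty$ for all $s$;
\item \emph{covering} if $\EE(w_k(s)\mid\mathcal G_k)\ge p$ for some constant $p>0$ and all $k,s$;
\item \emph{on-policy} if $w_k(s)$ is the frequency of $s$ among the states of a fixed number of paths drawn independently with $F_k$.
\end{itemize}

\section{From Stability to Coherence}\label{sec:coherence}

\subsection{Coherent Losses}

A $0$-flow moves each pair $(x_s,y_s)$ in the direction $(1,1)$, so stability corresponds to $\partial_x\ell+\partial_y\ell\ge0$. Now let $F^*$ be an $R$-flow with $x_s(F^*)=y_s(F^*)=z$. The derivative of $\ell(x_s,y_s)$ at $F$ in the direction $F-F^*$ is
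\begin{equation}\label{eq:q}
q_z(x,y)=(x\,\partial_x\ell+y\,\partial_y\ell)-z\,(\partial_x\ell+\partial_y\ell).
\end{equation}
The gradient points away from all solutions at once when $q_z\ge0$ for all $z>0$. This requires the sign opposite to stability.

\begin{defi}
A local loss is \emph{coherent} if $\partial_x\ell+\partial_y\ell\le0\le x\,\partial_x\ell+y\,\partial_y\ell$.
\end{defi}

\begin{example}\label{ex}\upshape
Take non-negative generators $f,g$ with locally Lipschitz derivatives, vanishing only at balance. The following losses are coherent.
\begin{itemize}
\item \emph{Ratio losses} $g(x/y)$, where $g'(t)$ has the sign of $t-1$. Here $x\partial_x\ell+y\partial_y\ell=0$ and $\partial_x\ell+\partial_y\ell=g'(x/y)(y-x)/y^2$.
\item \emph{$f$-divergences} $yf(x/y)$ with $f$ convex. Here $x\partial_x\ell+y\partial_y\ell=\ell$ and, with $t=x/y$, $\partial_x\ell+\partial_y\ell=f(t)+(1-t)f'(t)\le f(1)=0$.
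\item \emph{Difference losses} $f(x-y)$, where $f'(t)$ has the sign of $t$.
\end{itemize}
They are non-degenerate if the generator has a positive second derivative at balance. The first two families are unstable \cite[Theorem 3]{source} and the third is stable. Among ratio losses, we single out the \emph{log-squared loss} $\frac12\log^2(x/y)$ and the \emph{clipped loss} $\psi(\log(x/y))$, where $\psi(0)=0$ and $\psi'(r)=\max(-1,\min(r,1))$.
\end{example}

\subsection{Convergence of Training}

Progress is measured by the Itakura--Saito divergence between positive edgeflows,
\[
D(F',F)=\sum_{e\in\Ed}\varphi(F'_e/F_e),\qquad\varphi(t)=t-1-\log t .
\]

\begin{theo}[Coherent losses converge]\label{theo:main}
Let $\ell$ be coherent, let $F_0$ be a positive edgeflow, let $F^*$ be any positive $R$-flow, and set $D_0=D(F^*,F_0)$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the iterates \eqref{eq:sgd} satisfy the following.
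\begin{enumerate}[(a)]
\item For arbitrary weights, $D(F^*,F_k)$ is non-increasing, $F_k$ has a limit $F_\infty$, and
\[
\frac{F^*}{2D_0+2}\le F_k\le e^{D_0+1}F^* .
\]
\item For exhaustive weights, $F_\infty$ is a positive $R$-flow and
\[
\Pi(F_k)\to R/Z,\qquad T(F_k)\to T(F_\infty)\le e^{D_0+1}\,T(F^*).
\]
\item If $\ell$ is non-degenerate and the weights are covering or on-policy, there are $C$ and $\lambda<1$ with $\EE\|F_k-F_\infty\|+\EE\|\Pi(F_k)-R/Z\|\le C\lambda^k$.
\end{enumerate}
For the log-squared loss one may take $\eta_0=1/(2D_0+4)$. For the clipped loss one may take $\eta_0=2/5$, whatever the graph, the reward and the initialization.
\end{theo}

Coherence is also necessary for the monotonicity in (a) to hold on all graphs. Take $s_0\to A\to B\to s_f$ with $R(B)=z$, $F^*=(z,z)$ and $F_0=(x,y)$. A step on $A$ changes $D$ by $-\eta q_z(x,y)+O(\eta^2)$, so monotonicity forces $q_z\ge0$ for every $z>0$. Letting $z\to0$ and $z\to\infty$ gives coherence. Appendix \ref{app:db} extends the theorem to two detailed balance objectives.

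\subsection{Measurable Spaces}

Let $S^*$ be a standard Borel space and $R$ a finite measure of mass $Z>0$. As in \cite{source}, an edgeflow is a finite measure $F$ on $(\{s_0\}\cup S^*)\times S^*$, of mass $|F|$. Set
\[
\Fin=F(\{s_0\}\cup S^*\to\cdot),\qquad\Fout=R+F(\cdot\to S^*),\qquad h=\frac{d(\Fin-\Fout)}{d(\Fin+\Fout)}\in[-1,1]
\]
on $S^*$, and $h(s_0)=0$. The defect $\Delta(F)$ is the mass of $|\Fin-\Fout|$. The loss $\mathcal L(F)=\int h^2\,d(\Fin+\Fout)$ is the $f$-divergence with $f(t)=(t-1)^2/(t+1)$, and is therefore unstable. Its first variation is
\[
G_F(u\to s)=(2h-h^2)(s)-(2h+h^2)(u).
\]
In this setting we use the exponentiated gradient update \cite{kw} and the divergence $\KL(F^*,F)=\int\log\frac{dF^*}{dF}\,dF^*-|F^*|+|F|$.

\begin{theo}\label{theo:meas}
Suppose that $H_0=\KL(F^*,F_0)$ is finite for some $R$-flow $F^*$, and put $B=2(|F^*|+H_0)/Z$. Let $F_{k+1}=\exp(-G_{F_k}/27)\,F_k$ and $\varepsilon_k=\Delta(F_k)/Z$. Then
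\[
|F_k|\le BZ\quad\text{for all }k,\qquad\sum_k\varepsilon_k^2\le54(2B+1)H_0/Z .
\]
For every measurable $A\subset S^*$ and every integer $N\ge1$, the sampler of $F_k$ satisfies
\[
\big|\PP(\tau\le N,\ s_\tau\in A)-R(A)/Z\big|\le\varepsilon_k+(B+1)/N .
\]
\end{theo}

\section{The Sampling Time of Trained Flows}\label{sec:time}

\subsection{The Cost of Instability}

We return to finite graphs. Ratio and difference losses both converge, but they select different flows.

\begin{theo}\label{theo:cost}
Take exhaustive weights and $\eta\le\eta_0$. The constants in $O(\eta)$ below may depend on the graph, $R$, $\ell$ and $F_0$.
\begin{enumerate}[(a)]
\item For a difference loss on any graph, if $\varepsilon\le F_0(e)\le\beta\varepsilon$ for all $e$, then
\[
T(F_\infty)\le\beta\,(\Tmin+m\varepsilon/Z)+O(\eta).
\]
\item Let $S^*=\{A\}$, with a loop at $A$ and $R(A)=1$. Write $F=(\sigma,c)$ for the flows on $s_0\to A$ and on the loop. For every ratio loss, $T(F_\infty)=1+c_\infty$, where
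\[
\log c_\infty-\frac1{c_\infty}=\log(\sigma_0c_0)+\frac1{\sigma_0}-\frac1{c_0}-1+O(\eta).
\]
\end{enumerate}
\end{theo}

In (b), take $F_0=(\varepsilon,1)$ and $F^*=(1,1)$. The right-hand side is $D_0-1+O(\eta)$, so $T(F_\infty)\ge e^{D_0-1}$ for small $\eta$. Theorem \ref{theo:main} gives the upper bound $2e^{D_0+1}$, which is thus sharp up to the factor $2e^2$ for arbitrarily large $D_0$.

Next take $F_0=(\varepsilon,2\varepsilon)$. For small $\eta$, every ratio loss gives $T(F_\infty)\ge\varepsilon^2e^{1/(2\varepsilon)-1}$, while every difference loss gives $T(F_\infty)\le2+4\varepsilon+O(\eta)$. At $\varepsilon=0.01$ the first bound exceeds $10^{17}$.

\subsection{Vanishing Regularization}

Penalizing the size of the flow was proposed in \cite{source,morozov25}. In the variable $\theta$, following the gradient flow of the penalty $|F|$ for a time $\alpha_k$ amounts to
\begin{equation}\label{eq:pen}
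F_e\ \longleftarrow\ \frac{F_e}{1+\alpha_kF_e}\qquad(e\in\Ed).
\end{equation}

\begin{theo}[Optimal sampling time]\label{theo:reg}
Assume $R>0$ on $S^*$. Train with the clipped loss, $0<\eta\le2/5$ and covering weights, and apply \eqref{eq:pen} after step $k$. Suppose that the deterministic coefficients $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$ and $\alpha_k\log k\to0$. Then, from every positive initialization, almost surely
\[
\Pi(F_k)\to R/Z\qquad\text{and}\qquad T(F_k)\to\Tmin .
\]
Moreover, $(F_k)$ is almost surely bounded, and its cluster points are $R$-flows carried by shortest paths from $s_0$. In particular they are acyclic.
\end{theo}

Theorem 1 of \cite{source} needs a stable loss and exact minimizers, assumes that they converge, and concludes acyclicity. Here the loss is unstable, the sequence is the one produced by stochastic training, its boundedness is proved, and the conclusion is optimality.

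\section{Counterexamples for Stable Losses}\label{sec:counter}

\subsection{Stability Does Not Imply Convergence}

Example 1 of \cite{source} proposes the stable losses
\[
\ell(x,y)=\log(1+c_1|x-y|^\alpha)\,(1+c_2(x+y))^\beta,
\]
and singles out $(\alpha,\beta,c_1,c_2)=(2,1,10^{-3},1)$. Its authors report collapsing flows in some experiments with $\beta<1$. The collapse can occur for every $\beta>0$, and it can ruin the sampler.

\begin{prop}\label{prop:fail}
Let $\alpha>1$ and $\beta,c_1,c_2>0$. Consider the graph formed by $s_0\to A\to s_f$ and $s_0\to B\to s_f$, with $R(A)=N$, $R(B)=1$ and $F_0=(1,1)$. If $N$ is large enough, then for every $\eta>0$ and all exhaustive weights, the probability of sampling $A$ tends to $0$ instead of $N/(N+1)$. For the parameters above, $N=1000$ suffices.
\end{prop}

\subsection{Trajectory Balance Has No Stable Loss}

In \cite{source}, trajectory balance \cite{tb} acts on pairs of edgeflows $(F_f,F_b)$ sharing their state flow, that is, $y_s(F_f)=x_s(F_b)$ for all $s$. The forward policy $\pi_f$ is $F_f$ normalized by outgoing flows, and the backward policy $\pi_b$ is $F_b$ normalized by ingoing flows. A path has forward weight $F_f^\otimes=F_f(s_0\to S^*)\prod\pi_f$ and backward weight $F_b^\otimes=R(s_\tau)\prod\pi_b$. A loss is stable if adding the same $0$-flow to $F_f$ and $F_b$ never lowers it.

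\begin{prop}\label{prop:tb}
There is a graph with $\#S^*=3$ on which every non-negative function of such pairs that vanishes exactly when $F_f^\otimes=F_b^\otimes$ is unstable.
\end{prop}

This extends the trajectory balance part of \cite[Theorem 3]{source} from ratio losses to all losses with that zero set.

\section{Conclusion and Discussion}

For tabular flow matching, stability is neither necessary nor sufficient for convergence, and coherence is sufficient. The difficulty with cycles identified in \cite{source} appears as a finite but possibly exponential sampling time. For positive rewards, a vanishing penalty brings this time down to its minimum.

\subsection{Related Works}

The closest result is due to Brunswic \cite{brunswic26}, who proves global convergence of the log-squared balance loss on finite graphs with a frozen backward policy. The solution is then unique \cite{morozov25} and its sampling time is fixed in advance. Theorem \ref{theo:main} freezes no policy, and covers all coherent losses and stochastic or adversarial batches. The rates of \cite{brunswic26} are explicit in terms of the frozen chain, which ours are not. Hu et al.\ \cite{hu26} treat general parameterizations and three balance objectives on acyclic graphs. They obtain an $O(1/k)$ expected loss up to a residual, assuming smoothness and uniform conditioning at every iterate. For tabular flow matching we need no such assumption and obtain a geometric rate.

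Morozov et al.\ \cite{morozov25,morozov26} and Maksimov et al.\ \cite{maksimov26} identify flows of least mass with shortest paths and optimal transport, and use regularized training as an approximate solver. Theorem \ref{theo:reg} proves that a regularized training scheme reaches these flows. Bounds on the sampling error by the defect appear in \cite{egf,brunswic26} for a sampler with corrected terminal flow. Lemma \ref{lem:trunc} is a variant for the uncorrected sampler.

Several tools come from optimization. The name and the role of $q_z\ge0$ follow the variational coherence of Zhou et al.\ \cite{zhou}; see also \cite{km} for quasiconvex descent. Reparameterized gradient descent is related to mirror descent in \cite{aw}, and Theorem \ref{theo:meas} uses the relative entropy argument of \cite{kw}. Theorem \ref{theo:cost}(a) adapts the implicit bias argument of \cite{gunasekar}, which is applied to linear programs in \cite{wgm}. Selection by a slowly vanishing penalty is classical for convex problems \cite{cabot}.

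\subsection{Limitations}

First, the graph theorems concern tabular log-edgeflows and plain gradient steps. They do not contradict the growth observed in \cite{source} with Adam or with neural networks. Second, we do not prove convergence for trajectory balance, or for detailed balance with a trained softmax backward policy. Third, Theorem \ref{theo:reg} needs a positive reward and gives no rate. Finally, on measurable spaces we treat one divergence, with exact multiplicative updates.

\appendix
\section{Extra Theoretical Results}

\subsection{Samplers and Shortest Paths}

The facts in this subsection are essentially known \cite{source,morozov25,morozov26}.

\begin{lemma}\label{lem:sampler}
The maps $\Pi$ and $T$ are locally Lipschitz on positive edgeflows. If $R>0$ on $S^*$, they are locally Lipschitz on all edgeflows with $F(s_0\to S^*)>0$. At an $R$-flow in either domain, $\Pi(F)=R/Z$ and $T(F)=|F|/Z$.
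\end{lemma}
\begin{proof}
The sink is accessible from every state, so the matrix $Q(s,u)=F(s\to u)/y_s$ on $S^*$ has spectral radius less than $1$. If $\nu$ is the law of $s_1$, the vector of expected visits is $N=\nu(I-Q)^{-1}$. Thus $T=\sum_sN(s)$ and $\Pi(s)=N(s)R(s)/y_s$ are rational in $F$, without poles. For an $R$-flow, summing the constraints gives $F(s_0\to S^*)=Z$. Hence $y=Z\nu+yQ$ and $N=y/Z$.
\end{proof}

For a function $A$ on $S^*\cup\{s_0\}$ with $A(s_0)=0$, put $\partial A(u\to s)=A(s)-A(u)$. Summation by parts gives
\begin{equation}\label{eq:parts}
\langle\partial A,F\rangle=\sum_sA(s)\,\big(x_s-y_s+R(s)\big).
\end{equation}
The distance $d$ satisfies $\partial d\le1$ and $d\le n$, so every edgeflow satisfies
\begin{equation}\label{eq:lower}
|F|\ge Z\Tmin-n\Delta(F).
\end{equation}
An $R$-flow has mass $Z\Tmin$ exactly when it is carried by edges with $\partial d=1$, that is, by shortest paths. Sending each $R(s)$ along a shortest path to $s$ yields such a flow, which we denote by $F^\circ$.

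\subsection{Approximate Flows}

\begin{lemma}\label{lem:repair}
Assume $R>0$ on $S^*$ and put $b=\min R/(2m)$. If $F$ is positive and $\Delta(F)\le b/2$, there is a positive $R$-flow $F'$ with $|F'_e/F_e-1|\le\Delta(F)/b$ for all $e$.
\end{lemma}
\begin{proof}
Call $e$ heavy if $F_e\ge b$. Let $W\subset S^*$ be the set of states that cannot be reached from $s_0$ through heavy edges, and suppose $W\ne\emptyset$. Summing $x_s-y_s$ over $W$ shows that the flow entering $W$ is at least $\min R-\Delta(F)\ge mb$. Some entering edge is then heavy, a contradiction. So each $s$ is the end of a simple heavy path $P_s$ from $s_0$. The vector $F'=F+\sum_s(y_s-x_s)\mathbf 1_{P_s}$ has no defect. It differs from $F$ only on heavy edges, and by at most $\Delta(F)$.
\end{proof}

\begin{lemma}\label{lem:trunc}
On a standard Borel space, the sampler of any edgeflow with $F(s_0\to S^*)>0$ satisfies
\[
\big|\PP(\tau\le N,\ s_\tau\in A)-R(A)/Z\big|\le\frac{\Delta(F)}Z+\frac{\Fout(S^*)}{NZ}.
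\]
\end{lemma}
\begin{proof}
Let $\mu=F(s_0\to\cdot)$ have mass $Z_0$. Let $Q$ be any version of the forward kernel restricted to $S^*$, and let $\chi=1-Q1$ be the stopping probability, so that $\chi\Fout=R$. Put $\xi=\Fin-\Fout$, and let $\Delta^\pm$ be the masses of its positive and negative parts. Iterating $\Fout=\mu-\xi+\Fout Q$ and multiplying by $\chi$ gives
\[
R=Z_0\,\PP(\tau\le j,\ s_\tau\in\cdot)-\sum_{t<j}\chi\,(\xi Q^t)+\chi\,(\Fout Q^j).
\]
For a finite measure $\rho\ge0$, the masses of $\chi\,(\rho Q^t)$, $t\ge0$, telescope to a sum of at most $\rho(S^*)$. Hence the last term has mass at most $\Fout(S^*)/N$ for some $1\le j\le N$, and
\[
Z_0\,\PP(\tau\le N,\ s_\tau\in A)\ge R(A)-\Delta^--\Fout(S^*)/N .
\]
Since $Z_0=Z+\Delta^+-\Delta^-$, the left side is at most $Z\,\PP(\tau\le N,\ s_\tau\in A)+\Delta^+$. This proves the lower bound. Applying it to $S^*\setminus A$ gives the upper bound.
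\end{proof}

\subsection{Detailed Balance}\label{app:db}

A \emph{balance system} is a finite family of equations $x_s(F)=y_s(F)$ that has a positive solution, where the $x_s,y_s$ are non-zero affine functions with non-negative coefficients and constant terms. We prove Theorem \ref{theo:main} in this generality. Its assertions on $F_k$, for arbitrary, exhaustive or covering weights, hold with ``solution'' in place of ``$R$-flow''. This covers two detailed balance objectives.
\begin{itemize}
\item For a frozen positive backward policy, use the equations $F(u\to s)=\pi_b(u\mid s)\,y_s(F)$. Summing over $u$ shows that solutions are $R$-flows. A positive solution is $Z$ times the expected edge counts of the backward chain started from $R/Z$ \cite{morozov25}.
\item For a trained backward policy, parameterize two independent edgeflows and use the equations $F_f(e)=F_b(e)$ and $x_s(F_b)=y_s(F_f)$. The solutions are the pairs $(F,F)$ with $F$ an $R$-flow.
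\end{itemize}

\section{Proofs}

We repeatedly use the elementary bounds
\begin{equation}\label{eq:elem}
0\le e^{-\delta}-1+\delta\le\tfrac34\delta^2\quad(|\delta|\le1),\qquad\varphi(t)\ge\max(t/2-1,\,-1-\log t).
\end{equation}

\subsection{Proof of Theorem \ref{theo:main}}

Fix an equation $s$ of a balance system. Write $x=x_s(F)$ and $y=y_s(F)$, and let $i_e,o_e\ge0$ be the coefficients of $F_e$ in $x_s,y_s$.

\begin{lemma}\label{lem:step}
Let $F,F'$ be positive with $x_s(F')=y_s(F')=z$. Let $a,b$ satisfy $ab\le0$, $x|a|\le1$ and $y|b|\le1$, and put $\delta_e=-F_e(ai_e+bo_e)$. Then $|\delta_e|\le1$ and
\[
D(F',Fe^\delta)-D(F',F)\le-a(x-z)-b(y-z)+\tfrac34z\,(xa^2+yb^2).
\]
\end{lemma}
\begin{proof}
We have $i_eF_e\le x$, $o_eF_e\le y$ and $ab\le0$. Therefore $|\delta_e|\le1$ and
\begin{equation}\label{eq:second}
\delta_e^2/F_e\le xa^2i_e+yb^2o_e .
\end{equation}
With $t_e=F'_e/F_e$, the change in $D$ is $\sum_e(1-t_e)\delta_e+\sum_et_e(e^{-\delta_e}-1+\delta_e)$. The first sum equals $-a(x-z)-b(y-z)$. For the second, use \eqref{eq:elem}, \eqref{eq:second}, $\sum_ei_eF'_e\le z$ and $\sum_eo_eF'_e\le z$.
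\end{proof}

Let $U_sF$ be the result of a step \eqref{eq:sgd} with all its weight on $s$. It equals $Fe^\delta$ for $(a,b)=\eta\nabla\ell(x,y)$. Put $\gamma_s(F)=|\nabla\ell(x,y)|^2$. By \eqref{eq:elem}, the points of $\mathcal K_0=\{F:D(F^*,F)\le D_0\}$ satisfy the two-sided bound in (a), so $\mathcal K_0$ is compact. Let $\mathcal K$ be a compact neighborhood of $\mathcal K_0$ in the positive orthant.

\begin{lemma}\label{lem:descent}
There are $\eta_0,c>0$ such that, for $\eta\le\eta_0$, $F\in\mathcal K_0$ and $F'\in\mathcal K$ with $x_s(F')=y_s(F')$,
\[
D(F',U_sF)\le D(F',F)-c\eta\,\gamma_s(F).
\]
The explicit values of $\eta_0$ in Theorem \ref{theo:main} are admissible.
\end{lemma}
\begin{proof}
The numbers $x,y$ and $z=x_s(F')$ lie in a fixed interval $[1/B,B]$. Since $\nabla\ell$ vanishes on the diagonal, $|\nabla\ell(x,y)|\le L|x-y|$ there for some $L$. By coherence, $t\mapsto q_t(x,y)$ is affine with non-negative coefficients, so $0\le q_x,q_y\le B^2q_z$. Moreover $q_y=(x-y)\partial_x\ell$ and $q_x=(y-x)\partial_y\ell$. It follows that $\partial_x\ell\,\partial_y\ell\le0$ and
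\[
\gamma_s\le L(q_x+q_y)\le2LB^2q_z .
\]
For small $\eta$, Lemma \ref{lem:step} applies and bounds the change in $D$ by $-\eta\gamma_s/(2LB^2)+\frac34\eta^2B^2\gamma_s$. This proves the first claim.

For the explicit values, write $\ell=\psi(r)$ with $r=\log(x/y)$, and put
\[
h=\frac{x-y}{x+y}=\tanh\frac r2,\qquad\kappa=\eta\,\frac{\psi'(r)}h\quad(\kappa=\eta\text{ if }h=0).
\]
For the clipped loss, $1\le\psi'(r)/h\le1/\tanh(1/2)<5/2$. For the log-squared loss, $r/h=|r|+2|r|/(e^{|r|}-1)\le|r|+2$, and on $\mathcal K_0$ we have $|r|\le D_0+1+\log(2D_0+2)\le2D_0+2$. In both cases $\psi'(r)/h\le1/\eta_0$, so $0<\kappa\le1$. Apply Lemma \ref{lem:step} with $a=\kappa h/x$ and $b=-\kappa h/y$, and use
\begin{equation}\label{eq:h}
h\,(1/y-1/x)=h^2(1/x+1/y).
\end{equation}
This gives
\begin{equation}\label{eq:universal}
D(F',U_sF)-D(F',F)\le-\tfrac14\,z\,\kappa h^2(1/x+1/y).
\end{equation}
Since $\eta\gamma_s\le\kappa h^2(x^{-2}+y^{-2})/\eta_0$, we may take $c=\eta_0/(4B^2)$.
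\end{proof}

For the clipped loss, no compactness was used to obtain \eqref{eq:universal}. It holds for all positive $F,F'$ with $x_s(F')=y_s(F')=z$.

\paragraph{Proof of (a) and (b).}
The function $\theta\mapsto D(F',e^\theta)$ is convex, and $\theta_{k+1}$ is a convex combination of $\theta_k$ and the $\log U_sF_k$. Hence, for every positive $F'$,
\begin{equation}\label{eq:batch}
D(F',F_{k+1})-D(F',F_k)\le\sum_sw_k(s)\big[D(F',U_sF_k)-D(F',F_k)\big].
\end{equation}
Take $F'=F^*$. By Lemma \ref{lem:descent} and induction, $D(F^*,F_k)$ is non-increasing, $F_k\in\mathcal K_0$, and
\begin{equation}\label{eq:sum}
\sum_k\sum_sw_k(s)\,\gamma_s(F_k)\le D_0/(c\eta).
\end{equation}

Let $\bar F\in\mathcal K_0$ be a cluster point, and let $I$ be the set of equations it violates. Choose $\varepsilon_0>0$ so that each $\gamma_s$, $s\in I$, is bounded away from zero on $\mathcal U=\{F:D(\bar F,F)\le\varepsilon_0\}$. By \eqref{eq:sum}, the numbers $b_k=\mathbf 1_{F_k\in\mathcal U}\sum_{s\in I}w_k(s)$ are summable. In \eqref{eq:batch} with $F'=\bar F$, the brackets with $s\notin I$ are non-positive by Lemma \ref{lem:descent}. The others are at most a constant $C$, by compactness. Thus
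\[
D(\bar F,F_{k+1})\le D(\bar F,F_k)+Cb_k\quad\text{whenever }F_k\in\mathcal U.
\]
Given $0<\varepsilon\le\varepsilon_0$, choose $j$ with $D(\bar F,F_j)+C\sum_{k\ge j}b_k\le\varepsilon$. By induction $D(\bar F,F_k)\le\varepsilon$ for all $k\ge j$. So $F_k\to\bar F$, which completes (a).

It follows that $\sum_kw_k(s)<\infty$ for $s\in I$. For exhaustive weights, $I$ is therefore empty. Lemma \ref{lem:sampler} and $F_\infty\le e^{D_0+1}F^*$ now give (b).

\paragraph{Proof of (c).}
On-policy weights are covering. Indeed, uniformly on $\mathcal K_0$, there is a positive probability that the whole batch follows one given path through $s$.

For $F\in\mathcal K_0$, let $V(F)$ be the minimum of $D(F',F)$ over solutions $F'\in\mathcal K$. Then $V$ and $\Delta^2$ are comparable up to constants on $\mathcal K_0$. To see this, note that $D(F',F)$ is comparable to $\|F-F'\|^2$ on $\mathcal K\times\mathcal K$, and that $\Delta(F)\le C\|F-F'\|$ for every solution $F'$. This gives $\Delta^2\le CV$. Conversely, the orthogonal projection of $F$ on the affine space $\{x_s=y_s\ \forall s\}$ is within $C\Delta(F)$ of $F$. It lies in $\mathcal K$ when $\Delta(F)$ is below a fixed threshold, and above that threshold we use $V\le D_0$. This gives $V\le C\Delta^2$.

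Apply \eqref{eq:batch} and Lemma \ref{lem:descent} to a minimizer $F'$ for $F_k$. By non-degeneracy,
\[
\EE(V(F_{k+1})\mid\mathcal G_k)\le V(F_k)-c\eta p\sum_s\gamma_s(F_k)\le\lambda^2V(F_k)
\]
for some $0<\lambda<1$. So $\EE\Delta(F_k)\le C\lambda^k$, and $F_\infty$ is almost surely a solution. On $\mathcal K_0$ we have $\|F_{k+1}-F_k\|\le C\Delta(F_k)$. Summing gives the rate for $F_k$, and Lemma \ref{lem:sampler} gives it for $\Pi(F_k)$.\qed

\subsection{Proof of Theorem \ref{theo:meas}}

Write $F=F_k$, $G=G_F$ and $\eta=1/27$. Since $\Fin^*=\Fout^*$ and the reward terms cancel,
\[
\int G\,d(F-F^*)=\int(2h-h^2)\,d\Fin-\int(2h+h^2)\,d\Fout+2\int h^2\,d\Fin^*\ \ge\ \mathcal L(F).
\]
Also $|G|\le6$ and $G(u\to s)^2\le18\,(h(s)^2+h(u)^2)$, so $\int G^2dF\le18\mathcal L(F)$. By \eqref{eq:elem},
\begin{align*}
\KL(F^*,F_{k+1})-\KL(F^*,F_k)&=\eta\int G\,dF^*+\int(e^{-\eta G}-1)\,dF\\
&\le\big(-\eta+\tfrac{27}2\eta^2\big)\mathcal L(F_k)=-\mathcal L(F_k)/54 .
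\end{align*}
Hence $\sum_k\mathcal L(F_k)\le54H_0$. Jensen's inequality and \eqref{eq:elem} give
\[
H_0\ge\KL(F^*,F_k)\ge|F^*|\,\varphi(|F_k|/|F^*|)\ge|F_k|/2-|F^*|,
\]
which is the bound $|F_k|\le BZ$. By Cauchy--Schwarz, $\Delta(F_k)^2\le(2|F_k|+Z)\mathcal L(F_k)$, and the bound on $\sum_k\varepsilon_k^2$ follows. Finally $F^*\ll F_k$, so $F_k(s_0\to S^*)>0$, and Lemma \ref{lem:trunc} applies with $\Fout(S^*)\le(B+1)Z$.\qed

\subsection{Proof of Theorem \ref{theo:cost}}

Put $\delta_k=\theta_{k+1}-\theta_k$. On $\mathcal K_0$, Jensen's inequality gives $\|\delta_k\|^2\le C\eta^2\sum_sw_k(s)\gamma_s(F_k)$. Thus $\sum_k\|\delta_k\|^2=O(\eta)$ by \eqref{eq:sum}. The set $\mathcal K_0$ is compact and convex in $\theta$, so the Taylor remainders below are uniform.

(a) For $\ell=f(x-y)$ we have $-\delta_k/F_k=\partial a_k$, with $a_k(s)=\eta w_k(s)f'(x_s-y_s)$ and $a_k(s_0)=0$. Sum the expansions of $1/F_{k+1}=e^{-\delta_k}/F_k$. The vectors $\partial A$ form a closed linear space, so
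\[
1/F_\infty=1/F_0+\partial A+\xi\qquad\text{with }0\le\xi_e=O(\eta).
\]
By \eqref{eq:parts}, $\langle\partial A,F_\infty-F^\circ\rangle=0$. Therefore
\[
\langle1/F_0+\xi,\,F_\infty-F^\circ\rangle=\langle1/F_\infty,\,F_\infty-F^\circ\rangle\le m .
\]
This yields $|F_\infty|/(\beta\varepsilon)\le m+Z\Tmin/\varepsilon+O(\eta)$, and we conclude with $T(F_\infty)=|F_\infty|/Z$.

(b) Here $x=\sigma+c$ and $y=1+c$. Let $H=\log\sigma+1/\sigma+\log c-1/c$. In the variable $\theta$, the gradient of $H$ is $(1-1/\sigma,\ 1+1/c)$ and that of the loss is $(\sigma\partial_x\ell,\ c(\partial_x\ell+\partial_y\ell))$. Their inner product is $x\partial_x\ell+y\partial_y\ell=0$. Hence $H(F_{k+1})-H(F_k)=O(\|\delta_k\|^2)$ and $H(F_\infty)=H(F_0)+O(\eta)$. By Theorem \ref{theo:main}, $F_\infty=(1,c_\infty)$, which gives the formula.\qed

\subsection{Proof of Theorem \ref{theo:reg}}

Let $h_s$ and $\kappa_s\in[\eta,1]$ be as in the proof of Lemma \ref{lem:descent}, evaluated at $F_k$. Put $\rho=\min R/4$, $m^*=Z\Tmin$, $K=4m^*+Z+2$, and
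\[
\omega_k=\sum_sw_k(s)\,\kappa_sh_s^2\Big(\frac1{x_s}+\frac1{y_s}\Big),\qquad\Omega_k=\sum_{j<k}\omega_j,\qquad M_k=\sum_{j<k}\alpha_j .
\]
Since $|x_s-y_s|=|h_s|(x_s+y_s)$, we have
\begin{equation}\label{eq:defect}
\Delta(F)\le\|h\|_\infty\,(2|F|+Z).
\end{equation}

\paragraph{Step 1: the basic inequality.}
Let $F'$ be a positive $R$-flow. The map \eqref{eq:pen} adds $\alpha_k$ to each $1/F_e$. It therefore changes $D(F',\cdot)$ by
\[
\alpha_k|F'|+\sum_e\log\big(1-\alpha_kF_{k+1}(e)\big)\le\alpha_k\big(|F'|-|F_{k+1}|\big).
\]
Combine this with \eqref{eq:universal}, \eqref{eq:batch} and $y_s(F')\ge R(s)$ to get
\begin{equation}\label{eq:basic}
D(F',F_{k+1})\le D(F',F_k)-\rho\,\omega_k+\alpha_k\big(|F'|-|F_{k+1}|\big).
\end{equation}
Summing over $k$ and using \eqref{eq:elem} gives $\Omega_k=O(M_k)$ and $1/F_k(e)=O(M_k)$ for all $e$.

\paragraph{Step 2: bad times.}
For $\delta>0$, call $k$ \emph{$\delta$-bad} if $|F_k|\le K$ and $\Delta(F_k)\ge\delta$. At such a time, \eqref{eq:defect} provides a $\mathcal G_k$-measurable state $s$ with $|h_s|\ge\delta/(2K+Z)$ and $x_s\le K$. Since $w_k(s)\in[0,1]$ has conditional mean at least $p$, it is at least $p/2$ with conditional probability at least $p/2$. So at a $\delta$-bad time,
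\[
\PP(\omega_k\ge c_\delta\mid\mathcal G_k)\ge p/2,\qquad c_\delta=\frac{\eta p\,\delta^2}{2K(2K+Z)^2}.
\]
The following therefore hold almost surely, for all rational $\delta>0$.
\begin{enumerate}[(i)]
\item $\sum_{j<k}\alpha_j\mathbf 1\{j+1\text{ is }\delta\text{-bad}\}=o(M_k)$.
\item Let $L_k=\lceil(4/p)\log k\rceil$. Only finitely many $k$ are such that every $j\in[k,k+L_k)$ is $\delta$-bad and has $\omega_j<c_\delta$.
\end{enumerate}
For (i), we use L\'evy's extension of the Borel--Cantelli lemmas \cite[\S12.15]{williams}. It states that for events $B_j\in\mathcal G_{j+1}$, almost surely $\sum_{j\le k}\PP(B_j\mid\mathcal G_j)$ either stays bounded or is asymptotic to $\sum_{j\le k}\mathbf 1_{B_j}$. With $B_j=\{\omega_j\ge c_\delta\}$, the number of $\delta$-bad times up to $k$ is $O(1+\Omega_{k+1})=O(M_k)$. Since $\alpha_j\to0$, (i) follows. For (ii), the event at $k$ has probability at most $(1-p/2)^{L_k}\le k^{-2}$, which is summable.

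From now on we fix an outcome on which (i) and (ii) hold.

\paragraph{Step 3: $\Omega_k=o(M_k)$ and $\liminf\Delta(F_k)=0$.}
Fix a rational $\delta\in(0,1)$. A convex combination of $F^\circ$ and a positive $R$-flow gives a positive $R$-flow $F'$ with $|F'|\le m^*+\delta$. By \eqref{eq:lower}, $|F_j|\ge m^*-n\delta$ whenever $j$ is not $\delta$-bad. Summing \eqref{eq:basic} and using (i),
\[
\rho\,\Omega_k\le(n+1)\,\delta M_k+o(M_k).
\]
As $\delta$ is arbitrary, $\Omega_k=o(M_k)$.

Suppose that $\Delta(F_j)\ge\delta$ for all large $j$. Every large $j$ that is not $\delta$-bad then has $|F_j|>K\ge|F'|+1$. The same summation gives $0\le-M_k+o(M_k)$, which is impossible.

\paragraph{Step 4: the defect controls the mass.}
Let $\zeta$ be the change of $\theta$ in the gradient part of step $k$. Put $a_k(s)=w_k(s)\kappa_sh_s/x_s$ and $a_k(s_0)=0$. By \eqref{eq:h},
\[
-\zeta_e/F_k(e)-\partial a_k(e)\in[-\omega_k,0].
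\]
By Lemma \ref{lem:step}, \eqref{eq:second} and Jensen's inequality, $|\zeta_e|\le1$ and $\zeta_e^2/F_k(e)\le\omega_k$. Since $1/F_{k+1}=e^{-\zeta}/F_k+\alpha_k$, the bound \eqref{eq:elem} gives
\[
\big|1/F_{k+1}(e)-1/F_k(e)-\alpha_k-\partial a_k(e)\big|\le\omega_k .
\]
With $A_k=\sum_{j<k}a_j$, Step 3 yields
\[
1/F_k(e)=M_k+\partial A_k(e)+o(M_k).
\]
By Step 1, $\partial A_k=O(M_k)$. Every state is reachable from $s_0$, so $A_k=O(M_k)$. Pair the last display with $F_k-F^\circ$. The left side gives at most $m$, so by \eqref{eq:parts},
\[
m\ge M_k\big(|F_k|-m^*\big)+\sum_sA_k(s)(x_s-y_s)-o(M_k)\big(|F_k|+m^*\big).
\]
Thus there is a constant $C>0$ such that, for large $k$,
\begin{equation}\label{eq:mass}
|F_k|\le m^*+C\Delta(F_k)+o(1)\,(1+|F_k|).
\end{equation}

\paragraph{Step 5: the last iterate.}
Let $V_k$ be the infimum of $D(F',F_k)$ over positive $R$-flows $F'$. By Lemma \ref{lem:repair}, $V_k$ is uniformly small when $\Delta(F_k)$ is small. So $\liminf V_k=0$ by Step 3. Conversely, $D(F',F_k)\le2v$ implies $|F_k(e)/F'_e-1|\le\varepsilon(v)$ for all $e$, where $\varepsilon(v)\to0$ as $v\to0$. This in turn implies $\|h\|_\infty\le\varepsilon(v)$.

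Fix any $v>0$ with $\varepsilon(v)\le\min(1/2,1/(4C))$. For large $k$ with $V_k\le v$, \eqref{eq:defect} and \eqref{eq:mass} give $|F_k|\le K$. The flows $F'$ with $D(F',F_k)\le2v$ then have mass at most $2K$, so \eqref{eq:basic} gives
\begin{equation}\label{eq:trap}
V_{k+1}\le V_k-\rho\,\omega_k+2K\alpha_k\qquad(k\text{ large},\ V_k\le v).
\end{equation}
By Lemma \ref{lem:repair}, there is a rational $\delta>0$ such that $V_k\ge v/2$ implies $\Delta(F_k)\ge\delta$. Every large $k$ with $V_k\in[v/2,v]$ is then $\delta$-bad. Put $b=\min(v/2,\rho c_\delta/2)$.

Suppose that $V_l>v$ infinitely often. Since $\liminf V_k=0$, there are arbitrarily large $k\le l$ with
\[
V_{k-1}<v-b,\qquad V_j\in[v-b,v]\ \text{ for }k\le j<l,\qquad V_l>v .
\]
By \eqref{eq:trap}, $b\le2K(l-k+1)\sup_{j\ge k-1}\alpha_j$. The supremum is $o(1/\log k)$, so $l-k\ge L_k$ when $k$ is large. Each $j\in[k,l)$ is $\delta$-bad and satisfies $V_{j+1}\ge V_j-b$. Hence \eqref{eq:trap} gives $\rho\,\omega_j\le b+2K\alpha_j<\rho c_\delta$. This contradicts (ii).

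Thus $V_k\le v$ for all large $k$. It follows that $(F_k)$ is bounded and, as $v$ can be arbitrarily small, that $\Delta(F_k)\to0$ by \eqref{eq:defect}. By \eqref{eq:lower} and \eqref{eq:mass}, $|F_k|\to m^*$. Every cluster point is therefore an $R$-flow of mass $Z\Tmin$, and so is carried by shortest paths. By Lemma \ref{lem:sampler}, $\Pi$ and $T$ are continuous at these points, with values $R/Z$ and $\Tmin$.\qed

\subsection{Proofs of Propositions \ref{prop:fail} and \ref{prop:tb}}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
The state $B$ is balanced, so $F_k(s_0\to B)=1$ for all $k$. Put $x_k=F_k(s_0\to A)$. For $0<x\le1<N$,
\[
\frac{\partial_x\ell}{\ell}(x,N)\ge\frac{\beta c_2}{1+c_2(N+1)}-\frac{\alpha}{(N-1)\log(1+c_1(N-1)^\alpha)} .
\]
The right side is positive for large $N$. For the stated parameters and $N=1000$, it exceeds $1/1002-2/(999\log999)>0$. Since $\ell(\cdot,N)$ is bounded away from zero on $(0,1]$, we have $\partial_x\ell\ge c>0$ there. By induction $x_k\le1$, and
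\[
1/x_{k+1}\ge e^{c\eta w_k(A)x_k}/x_k\ge1/x_k+c\eta\,w_k(A).
\]
So $x_k\to0$. The state $A$ is sampled with probability $x_k/(1+x_k)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tb}]
Take the path $s_0\to A\to B\to C\to s_f$ with the extra edge $B\to A$ and $R(C)=1$. On the edges $(s_0A,\,AB,\,BA,\,BC)$, set
\[
F_f=(1,3,2,3),\qquad F_b=(2,5,1,1).
\]
These share the state flow $(3,5,1)$. The direct path has forward weight $3/5$ and backward weight $2/3$, so the loss is positive. Adding the $0$-flow $(0,1,1,0)$ gives the pair $(1,4,3,3)$, $(2,6,2,1)$. For this pair, the path that uses $B\to A$ exactly $j$ times has forward and backward weights both equal to $2^{-j-1}$. These are all the paths, so the loss has dropped to zero.
\end{proof}

\end{document}
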